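\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Act}{\mathbb{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fs}{f^\star}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
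\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\assume}[2]{\begin{quote}\textbf{(#1)}\quad #2\end{quote}}

\begin{document}

\begin{center}
{\bf\LARGE The price of time discretization in continuous-time\\[2pt] policy evaluation: exponential accuracy\\[6pt] and minimax exponents}

\vspace*{.2in}
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
We ask how much model-free policy evaluation loses when a continuous-time Markov process is observed only every $\eta$ units of time. Known guarantees contain an additive bias $\eta^n$, whose order $n$ is paid for by derivatives of the reward and the dynamics. We show that, for reversible processes and well-specified linear features, no additive bias is necessary, and that the loss appears in the exponent of the statistical rate. For a trajectory of length $T$ and features of bandwidth $\lambda$, the dimension-free minimax mean-squared error is
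\[
T^{-1+\frac{\eta\lambda}{2\pi}+O((\eta\lambda)^3)}
\]
up to logarithmic factors. A sampling frequency of order $\log T$ suffices for the parametric rate, and is necessary up to a factor $\log\log T$. Without reversibility, a sector condition allows us to construct Bellman equations with a bounded approximation factor and bias $e^{-c/\eta}$, for every square-integrable reward. The same accuracy holds for Hamilton--Jacobi--Bellman equations with controlled drift and a large discount rate.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) works with sampled data, but many of the systems it is applied to evolve in continuous time. Model-free methods fit the value function within a chosen class and never estimate the dynamics, which makes them usable in high dimensions. Their theory accounts for the gap between the two time scales by a discretization error, which is added to the approximation and statistical errors. This paper studies how much of that error is intrinsic.

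The basic example is a diffusion process in $\R^d$ with unknown coefficients,
\begin{align}
dX_t=b(X_t)\,dt+\Lambda(X_t)^{1/2}\,dB_t. \label{eq:sde}
\end{align}
Given a reward function $r$ and a discount rate $\beta>0$, the target is the value function
\begin{align}
\fs(x):=\int_0^\infty e^{-\beta t}\,\E[r(X_t)\mid X_0=x]\,dt. \label{eq:value}
\end{align}
The learner sees states and noisy rewards at times $0,\eta,2\eta,\dots$ up to $T$, and approximates $\fs$ in a linear space $\K$. Mou and Zhu~\cite{MZ24} constructed Bellman equations of any order $n$ for this problem, and proved that ellipticity keeps their approximation factor bounded. Mou~\cite{Mou25} added a statistical analysis. Suppressing logarithms and the dependence on $\K$, the resulting guarantee reads
\begin{align}
\text{mean-squared error}\ \lesssim\ (\text{approximation error})^2+\frac1T+\eta^{2n}. \label{eq:old}
\end{align}
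The last term comes from a Taylor expansion in time. It requires about $2n$ bounded derivatives of $(b,\Lambda,r)$, which excludes indicator rewards and switching policies. It does not decrease with more data, and balancing it against $1/T$ takes a sampling frequency polynomial in $T$. No matching lower bound accompanies it. We are led to the following question:
\begin{quote}
What is the least that a model-free method must pay for observing the process in discrete time?
\end{quote}
The answer has a different form from Eq~\eqref{eq:old}. It is governed by the product $\eta\lambda$, where the \emph{bandwidth} $\lambda$ measures how fast the features decorrelate along the process. Derivatives of the reward play no role.
\begin{itemize}
\item Our main result, Theorem~\ref{thm:minimax}, concerns reversible processes with $\fs\in\K$. At every fixed stepsize, and up to logarithmic factors, the minimax risk lies between $T^{-1+\gamma_-(\eta\lambda)}$ and $T^{-1+\gamma_+(\eta\lambda)}$, where
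\begin{align}
\gamma_-(x):=\frac1\pi\arctan\sinh\frac x2,\qquad \gamma_+(x):=\frac2\pi\arctan\sinh\frac x4. \label{eq:gammas}
\end{align}
Both functions take values in $(0,1)$ and equal $\frac{x}{2\pi}+O(x^3)$. The risk therefore always tends to zero polynomially, but never at the rate $1/T$. The lower bound holds for all estimators, including those that use the full state.
\item Under a sector condition, which holds for the diffusions of~\cite{MZ24} and for all reversible processes, we construct spline Bellman equations with a bounded approximation factor and discretization error $\exp(-c/((\beta+\lambda)\eta))$. The reward need only be square-integrable. The drift may be discontinuous, and the process may jump. The variance bound is uniform in the order of the scheme.
\item We carry the exponential accuracy over to policy optimization with controlled drift, although optimal value functions generally lose smoothness across switching surfaces.
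\end{itemize}

After notation and related work, Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:time} introduces the spline equations, and Section~\ref{sec:projection} combines them with function approximation. Section~\ref{sec:minimax} states the minimax theorem. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} lists what remains open.

\paragraph{Notation.} Given a probability measure $\xi$, we write $\ip{\cdot}{\cdot}$ and $\nm{\cdot}$ for the inner product and norm of $\mathbb L^2(\xi)$. The symbol $\nm{\cdot}$ also denotes the induced operator norm, and $\nm{\cdot}_4$ is the norm of $\mathbb L^4(\xi)$. Euclidean and Frobenius norms are written $|\cdot|$ and $|\cdot|_F$. The identity operator is $\Id$, adjoints carry the superscript $*$, and $\ii=\sqrt{-1}$. Positive constants $c,C$ may change from line to line.

\subsection{Related work}

\paragraph{Discretization in continuous-time RL:} The closest works are~\cite{MZ24,Mou25}. They build on projected Bellman equations~\cite{BB96,TVR97} and on C\'ea's argument~\cite{Cea64}, as we do. The PhiBE approach~\cite{Zhu24,ZZZ25} and generator regression~\cite{Zhe26} insert multistep moment estimates into a differential equation, and reach order $n$ under smoothness assumptions that grow with $n$. For control, Jia and Zhou~\cite{JZ23} characterized value and advantage functions by martingale conditions. Mou~\cite{Mou26} found a monotone structure in these conditions, and proved oracle inequalities with a numerical error of order $\eta^{1/2}$. We borrow that structure in Section~\ref{sec:control}. Finite-sample guarantees for a one-step scheme appear in~\cite{YZYZ26}. The general guarantees in these works have a discretization error polynomial in $\eta$.

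\paragraph{Inference from discretely sampled processes:} Aliasing can make a generator unidentifiable~\cite{Phi73}, whereas a reversible generator is determined by one transition operator~\cite{HS95}. Low-frequency estimation of diffusion coefficients has been studied in fixed dimension under smoothness assumptions~\cite{GHR04,Nic24}. Those methods estimate the dynamics, and their rates concern a different regime from ours. Kostic et al.~\cite{Kos25} estimate the resolvent of a sectorial generator from weighted lagged covariances, with a bias of order $\eta$.

\paragraph{Numerical and complex-analytic tools:} Moving a time derivative onto a smooth kernel is the modulating function method~\cite{Shi57}, also used in weak-form system identification~\cite{MB21}. Multistep formulas with spline weights appear in~\cite{LT67,MST06}, and the analysis of the trapezoidal rule by Poisson summation is classical~\cite{TW14}. The point here is that the sector condition replaces smoothness of the signal. Our lower bound combines convex duality with a bound on analytic continuation, a strategy used for population recovery in~\cite{PSW17}. The extremal problem that arises here, and the subharmonic function used to bound it, are different.

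\section{Problem setup}\label{sec:setup}

Let $(X_t)_{t\ge0}$ be a Markov process started from a stationary distribution $\xi$. We assume that its semigroup $\cP_tf(x):=\E[f(X_t)\mid X_0=x]$ is strongly continuous on $\mathbb L^2(\xi)$, and denote the generator by $\cA$. With $\cL:=\beta-\cA$ and $r\in\mathbb L^2(\xi)$, the value function~\eqref{eq:value} is the solution of $\cL\fs=r$. Stationarity gives $\ip{f}{\cA f}\le0$, and hence $\beta\nm{\fs}\le\nm r$ and $\nm{\cA\fs}\le\nm r$.

We observe $X_{k\eta}$ and $R_k=r(X_{k\eta})+\zeta_k$ for $0\le k\le T/\eta$. Conditionally on the path, the noise variables $\zeta_k$ are independent and centered, with variance at most $1$.

The structure that we need from the dynamics is the following sector condition.
\assume{Sec$(\kappa)$}{The operator $\cL$ is associated with a bilinear form $\cB$ on a Hilbert space $\HH$ that is dense in $\mathbb L^2(\xi)$, and for $f,g\in\HH$,
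\[
\cB(f,f)=\nm f_\HH^2\ge\tfrac\beta2\nm f^2,\qquad |\cB(g,f)|\le\kappa\nm g_\HH\nm f_\HH .
\]}
Thus $\kappa\ge1$, the domains of $\cA$ and $\cA^*$ lie in $\HH$, and $\cB(g,f)$ equals $\ip g{\cL f}$ or $\ip{\cL^*g}f$ whenever these are defined~\cite[Chapter VI]{Kat66}. Under stationarity we have $\nm f_\HH^2\ge\beta\nm f^2$. The factor $\frac12$ leaves room for the non-invariant measures of Section~\ref{sec:control}. It implies $\nm{\cP_t}\le e^{\beta t/2}$ in all cases.

\begin{example}[Elliptic diffusions]\label{ex:diffusion}
In Eq~\eqref{eq:sde}, let $\Lambda$ be bounded, Lipschitz and uniformly elliptic, let $b$ be bounded and measurable, and let $\xi$ have a Lipschitz log-density. Set $\tilde b:=b-\frac12\nabla\cdot\Lambda-\frac12\Lambda\nabla\log\xi$. Integration by parts gives
\begin{align}
\cB(g,f)=\ip gf_1-\ip g{\tilde b\cdot\nabla f},\qquad \ip gf_1:=\beta\ip gf+\frac12\int\nabla g^\top\Lambda\nabla f\,d\xi. \label{eq:form}
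\end{align}
Stationarity makes the term with $\tilde b$ antisymmetric. Hence $\nm\cdot_\HH$ is the weighted Sobolev norm $\nm\cdot_1$ induced by $\ip\cdot\cdot_1$, and $\kappa\le1+\sqrt{2/\beta}\,\sup|\Lambda^{-1/2}\tilde b|$. This is the setting of~\cite{MZ24}, with all assumptions on higher derivatives removed.
\end{example}

\begin{example}[Reversible processes]
If $\cA$ is self-adjoint, then (Sec$(1)$) holds by the Cauchy--Schwarz inequality. This covers Langevin diffusions with unbounded drift, reversible degenerate or reflected diffusions, and reversible jump processes.
\end{example}

\section{Time discretization for the value function}\label{sec:time}

High-order schemes usually approximate $t\mapsto\cP_tr$ near $t=0$, where this map has no more regularity than $r$ provides. However, the identity $(\beta-\partial_t)\cP_t\fs=\cP_tr$ holds at every time. We integrate it against a kernel that vanishes to high order at $t=0$, move the derivative onto the kernel, and only then discretize.

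Set $M:=\lceil4\kappa\rceil$ and $\tau:=M\eta$. Let $\rho_n$ be the density of a sum of $n$ independent uniform variables on $[0,\tau]$, which is a B-spline. Define
\begin{align}
\cS_n:=\sum_{j=0}^{nM}\eta\rho_n(j\eta)\,\cP_{j\eta}\quad(n\ge2),\qquad
\cQ_n:=\beta\cS_n+\cS_{n-1}\frac{\Id-\cP_\tau}{\tau}\quad(n\ge3). \label{eq:SQ}
\end{align}
The \emph{spline Bellman equation} is $\cQ_nf=\cS_nr$. It involves only observed transitions, within a window of length $h:=n\tau$. The weights in $\cS_n$ are non-negative and sum to one, so the equation is an average of ordinary temporal differences.

\begin{theorem}\label{thm:spline}
Suppose that \textup{(Sec$(\kappa)$)} holds, with $\xi$ not necessarily invariant, and that $\beta\tau\le1/3$. For every $n\ge3$ and $f\in\dom(\cA)$,
\[
\nm{\cQ_nf-\cS_n\cL f}\le17e^{-n}\nm{\cA f}.
\]
In particular, under stationarity, $\nm{\cQ_n\fs-\cS_nr}\le17e^{-n}\nm r$.
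\end{theorem}
\noindent The proof is given in Section~\ref{sec:pf-spline}.

The residual thus tends to zero at a \emph{fixed} stepsize as the window grows. There is a cost: $\cS_n$ damps the rapidly decorrelating part of a function, so a longer window makes the equation less informative. Each upper bound below balances these two effects.

\section{Guarantees with function approximation}\label{sec:projection}

We now restrict the equation to $\K:=\mathrm{span}(\psi_1,\dots,\psi_m)$. We treat the population equation first, then its empirical version, and then control.

\subsection{Approximation guarantees}

We measure the regularity of the features as follows.
\assume{BW$(\lambda)$}{We have $\K\subset\dom(\cA)\cap\dom(\cA^*)$, and for $f\in\K$,
\[
\max\{\nm{\cA f}^2,\nm{\cA^*f}^2\}\le\lambda\ip f{-\cA f}.
\]}
By the Cauchy--Schwarz inequality, this implies $\nm{\cA f}\le\lambda\nm f$ and $\ip f{-\cA f}\le\lambda\nm f^2$ on $\K$. It is a moment condition, and does not require $\K$ to be invariant or to have bounded spectral support. In Example~\ref{ex:diffusion}, $\cA^*$ is obtained from $\cA$ by changing the sign of $\tilde b$. The inverse inequality $\nm{\nabla^2f}\le cm^\omega\nm{\nabla f}$ assumed in~\cite{Mou25} therefore gives $\lambda\lesssim m^{2\omega}$.

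The projected solution $\bar f\in\K$ is defined by
\begin{align}
\ip g{\cQ_n\bar f-\cS_nr}=0\qquad\text{for all }g\in\K. \label{eq:galerkin}
\end{align}

\begin{theorem}\label{thm:projected}
Assume \textup{(Sec$(\kappa)$)} and \textup{(BW$(\lambda)$)}. If $n\ge3$ and $n\tau\le2^{-10}\kappa^{-2}(\beta+\lambda)^{-1}$, then Eq~\eqref{eq:galerkin} has a unique solution, and
\[
\nm{\bar f-\fs}_\HH\le(2\kappa+2)\inf_{f\in\K}\nm{f-\fs}_\HH+\frac{34}{\sqrt\beta}\,e^{-n}\nm r .
\]
For the largest admissible $n$, we have $e^{-n}\le\exp\big(1-\frac{c}{\kappa^3(\beta+\lambda)\eta}\big)$ with a universal constant $c>0$.
\end{theorem}
\noindent The proof is given in Section~\ref{sec:pf-projected}.

Compared with Theorem 2 of~\cite{MZ24}, the error $\eta^n$ has become exponentially small, and the high-order smoothness assumptions are gone. Under the inverse inequality above, the stepsize requirement is $\eta\lesssim m^{-2\omega}$, in place of $\eta\lesssim m^{-4\omega}$ in~\cite{MZ24,Mou25}. The theorem also covers jumps and unbounded coefficients whenever the sector condition holds; both extensions were asked for in~\cite{MZ24}. We have not optimized the numerical constants.

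\subsection{Solving the equations from a trajectory}\label{sec:data}

Consider any equation of the form $\sum_{j=0}^Jq_j\cP_{j\eta}f=\sum_{j=0}^Jp_j\cP_{j\eta}r$ with real weights. Write $\psi=(\psi_1,\dots,\psi_m)^\top$ and $N:=\lfloor T/\eta\rfloor+1-J$, and form
\[
\hat H:=\sum_{j=0}^J\frac{q_j}N\sum_{k=0}^{N-1}\psi(X_{k\eta})\psi(X_{(k+j)\eta})^\top,\qquad
\hat y:=\sum_{j=0}^J\frac{p_j}N\sum_{k=0}^{N-1}\psi(X_{k\eta})R_{k+j}.
\]
Our estimator is the constrained least-squares temporal difference solution
\begin{align}
\hat f:=\hat\theta^\top\psi,\qquad \hat\theta\in\arg\min_{|\theta|\le3/\beta}|\hat H\theta-\hat y|. \label{eq:estimator}
\end{align}
It uses the states only through their features. Its analysis requires a mixing condition and a moment condition.
\assume{Mix$(\trel)$}{For every centered $f\in\mathbb L^2(\xi)$, we have $\nm{\cP_tf}\le e^{-t/\trel}\nm f$.}
\assume{Mom$(\sigma)$}{We have $\nm r_4\le1$ and $\frac12I\preceq\E_\xi[\psi\psi^\top]\preceq2I$. Every $f\in\K$ satisfies $f^2\in\dom(\cA)$ and $\nm f_4+\nm{\cA f}_4+\nm{\cA(f^2)}^{1/2}\le\sigma\nm f$.}

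\begin{corollary}\label{cor:sample}
In the setting of Theorem~\ref{thm:projected}, assume also \textup{(Mix$(\trel)$)}, \textup{(Mom$(\sigma)$)} and $T\ge2/\beta$. The estimator~\eqref{eq:estimator} with the weights of Eq~\eqref{eq:SQ} satisfies
\[
\E\nm{\hat f-\fs}_\HH^2\le3(2\kappa+2)^2\inf_{f\in\K}\nm{f-\fs}_\HH^2+C\Big(\frac{m^2}T+e^{-2n}\Big),
\]
where $C$ depends only on $(\beta,\lambda,\sigma,\trel)$.
\end{corollary}
\noindent The proof is given in Section~\ref{sec:pf-sample}. The constant does not depend on $\eta$, on $n$, or on the state space. For a finer treatment of the dependence on $m$, under stronger assumptions, see~\cite{Mou25}.

\subsection{Beyond evaluation: the Hamilton--Jacobi--Bellman equation}\label{sec:control}

Let $\Act$ be a finite set of actions, with drifts $b_a$ and rewards $r_a\in\mathbb L^2(\xi)$. We take $\Lambda$, $b_a$ and $\xi$ as in Example~\ref{ex:diffusion}, but we no longer require $\xi$ to be invariant. Each action defines $\tilde b_a,\cB_a,\cA_a,\cL_a,\cS_n^a$ and $\cQ_n^a$, and the generators have a common domain $\mathbb D$. The pairings below are expectations over episodes that start from $\xi$ and hold one action for time $h$.

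We assume that the discount rate is large:
\begin{align}
\beta\ge32|\Act|L^2,\qquad\text{where }L:=\max_a\sup_x|\Lambda(x)^{-1/2}\tilde b_a(x)|. \label{eq:large-beta}
\end{align}
The proof below shows that every action then satisfies (Sec$(2)$), so we take $M=8$. In place of (BW), we assume that for some $\lambda\ge\beta$, every $g\in\K$ and $a\in\Act$ satisfy
\begin{align}
g\in\mathbb D\cap\dom(\cA_a^*),\qquad\nm g_1^2\le\lambda\nm g^2,\qquad\nm{\cA_a^*g}^2\le\lambda\nm g_1^2. \label{eq:bw-control}
\end{align}
This follows from inverse inequalities on $\K$ when each $\tilde b_a$ has bounded divergence.

Let $v^\star\in\mathbb D$ solve the Hamilton--Jacobi--Bellman equation $\max_a(r_a-\cL_av^\star)=0$. Write $\avg_a$ for the uniform average over actions, and define the centered advantage
\[
u_a^\star:=(r_a-\cL_av^\star)-\avg_{a'}(r_{a'}-\cL_{a'}v^\star).
\]
We approximate $(v^\star,u^\star)$ in $\mathbb U:=\{(v,u)\in\K\times\K^\Act:\sum_au_a=0\}$, with the norm $\tn{(v,u)}^2:=\nm v_1^2+\frac4\beta\sum_a\nm{u_a}^2$. The spline optimality equation for $(\bar v,\bar u)\in\mathbb U$ is
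\begin{align}
\big\langle g,\ \cQ_n^a\bar v+\cS_n^a\big(\bar u_a-\max_{a'}\bar u_{a'}-r_a\big)\big\rangle=0\qquad\text{for all }g\in\K,\ a\in\Act. \label{eq:hjb}
\end{align}

\begin{theorem}\label{thm:control}
Assume Eqs~\eqref{eq:large-beta} and~\eqref{eq:bw-control}. There are universal constants $c,C$ such that, if $n\ge3$ and $n\tau\le c\beta/(|\Act|\lambda^2)$, then Eq~\eqref{eq:hjb} has a unique solution, and
\[
\tn{(\bar v,\bar u)-(v^\star,u^\star)}\le25\inf_{(v,u)\in\mathbb U}\tn{(v,u)-(v^\star,u^\star)}+Ce^{-n}\sqrt{\frac{|\Act|}\beta}\,\max_a\nm{\cA_av^\star}.
\]
\end{theorem}
\noindent The proof is given in Section~\ref{sec:pf-control}.

For fixed features, $n$ can again be of order $1/\eta$. The continuous-time optimal value and advantage are thus recovered from piecewise constant actions with discretization error $e^{-c/\eta}$. No regularity of $v^\star$ beyond $v^\star\in\mathbb D$ is used. Unlike the results of~\cite{Mou26}, this theorem is at the population level and is limited to linear classes.

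\section{Minimax rates at a given stepsize}\label{sec:minimax}

Corollary~\ref{cor:sample} still contains a term that does not vanish as $T\to\infty$. We now show that, for reversible processes, this term can be removed, and we identify what takes its place.

Fix $\beta,\lambda,\eta_0>0$, $m\ge2$, $\sigma\ge3(1+\lambda)$ and $\trel\ge2/\lambda$. An instance consists of a state space, a process, a reward, a noise law and $m$ features. Let $\mathfrak M$ be the class of reversible instances that satisfy (BW$(\lambda)$), (Mix$(\trel)$), (Mom$(\sigma)$) and $\fs\in\K$. Its minimax risk is
\[
\mathfrak R(T,\eta):=\inf_{\hat f}\sup_{\mathfrak M}\E\nm{\hat f-\fs}^2 .
\]
The estimator knows the state space, the features and all the constants above. It may use the observed states in any way, and its output need not lie in $\K$.

\begin{theorem}\label{thm:minimax}
Let $\gamma_\pm$ be as in Eq~\eqref{eq:gammas}. There are constants $c,C,T_0>0$, depending only on $(\beta,\lambda,\eta_0,m,\sigma,\trel)$, such that for all $0<\eta\le\eta_0$ and $T\ge T_0$,
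\[
\frac{c\,\eta^7}{\log^4T}\;T^{-1+\gamma_-(\eta\lambda)}\ \le\ \mathfrak R(T,\eta)\ \le\ \frac{C\log^4T}{\eta^2}\;T^{-1+\gamma_+(\eta\lambda)}.
\]
The upper bound is achieved by the estimator~\eqref{eq:estimator}, with explicit weights that depend only on $(\beta,\eta,T)$. The lower bound already holds for Ornstein--Uhlenbeck processes with $\frac12I\preceq\Lambda\preceq2I$, linear features and linear rewards.
\end{theorem}
\noindent The two bounds are proved in Sections~\ref{sec:pf-upper} and~\ref{sec:pf-lower}.

The exponents satisfy
\[
\frac x{2\pi}-\frac{x^3}{48\pi}\le\gamma_-(x)\le\gamma_+(x)\le\frac x{2\pi},
\]
so the constant $1/(2\pi)$ is sharp. They remain close at coarse sampling: for $\eta\lambda=1$ and large $T$, the risk lies between $T^{-0.848}$ and $T^{-0.842}$. The estimator does not need to know $\lambda$. Since $\gamma_+<1$, it converges at a polynomial rate however large the stepsize is.

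The class $\mathfrak M$ puts no restriction on the size of the state space, and this is the sense in which the theorem concerns model-free learning. The hard instances have an unknown diffusion matrix, and their dimension grows with $T$. In a fixed dimension with smooth coefficients, estimating the dynamics may do better.

Combining the lower bound with Corollary~\ref{cor:sample} locates the sampling frequency needed for the parametric rate.

\begin{corollary}\label{cor:frequency}
There are constants $c,C>0$, with the same dependence as above, such that the following holds as $T\to\infty$. If $\eta\le c/\log T$, then $T\,\mathfrak R(T,\eta)$ stays bounded. If $C\log\log T/\log T\le\eta\le\eta_0$, then $T\,\mathfrak R(T,\eta)\to\infty$.
\end{corollary}
\noindent For the first claim, apply Corollary~\ref{cor:sample} with $\kappa=1$ and $n=\lceil\log T\rceil$. For the second, concavity gives $\gamma_-(\eta\lambda)\ge c'\eta$, so the lower bound on $T\,\mathfrak R(T,\eta)$ is at least a constant times $(\log T)^{c'C-11}$.

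Finally, some control of the non-reversible part of the dynamics is indispensable. Without it, aliasing causes an error of first order that no amount of data removes.

\begin{proposition}\label{prop:alias}
Let $\eta\lambda\le4\pi$ and $m=2$. There are two Ornstein--Uhlenbeck instances in $\R^4$, with the same features and reward, that satisfy all conditions of $\mathfrak M$ except reversibility. Their observations have the same law for every $T$, and their value functions are at distance at least $c\eta$, where $c$ depends only on $(\beta,\lambda)$.
\end{proposition}
\noindent The proof is given in Section~\ref{sec:pf-alias}.

\section{Proofs}\label{sec:proofs}

The results are proved in the order in which they were stated.

\subsection{Proof of Theorem~\ref{thm:spline}}\label{sec:pf-spline}

We work in the complexified space, and begin with a resolvent bound. Take $f\in\dom(\cA)$ with $\nm f=1$, and write $\ip f{\cL f}=x+\ii y$. Splitting $f$ into real and imaginary parts, (Sec$(\kappa)$) gives $|y|\le\kappa x$. For real $\omega$, put $z:=\ip f{(\ii\omega-\cA)f}=(x-\beta)+\ii(y+\omega)$. Then
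\[
|\omega|\le|z|+\kappa x\le\kappa\beta+2\kappa|z|.
\]
Consequently, for all $f\in\dom(\cA)$,
\begin{align}
\nm{(\ii\omega-\cA)f}\ge\frac{|\omega|}{4\kappa}\nm f\qquad\text{whenever }|\omega|\ge2\kappa\beta. \label{eq:resolvent}
\end{align}

For $l\in\mathbb Z$, let $\omega_l:=2\pi l/\eta$ and $\cV_l:=\tau^{-1}\int_0^\tau e^{-\ii\omega_lt}\cP_t\,dt$. Since $\tau$ is a multiple of $\eta$,
\begin{align}
(\ii\omega_l-\cA)\cV_l=\tau^{-1}(\Id-\cP_\tau). \label{eq:Vl}
\end{align}
For $l\ne0$, the condition $\beta\tau\le1/3$ gives $|\omega_l|\ge6\pi M\beta\ge2\kappa\beta$. Eq~\eqref{eq:resolvent} then yields
\[
\nm{\cV_l}\le\frac{4\kappa(1+e^{1/6})}{2\pi M|l|}\le\frac1{e|l|}.
\]

Let $n\ge2$ and $f,g\in\mathbb L^2(\xi)$. The function $t\mapsto\rho_n(t)\ip g{\cP_tf}$, extended by zero to $t<0$, is continuous and compactly supported. Because $\rho_n$ is an $n$-fold convolution, the semigroup property shows that its Fourier transform at $\omega_l$ is $\ip g{\cV_l^nf}$. These values are absolutely summable, so Poisson summation gives
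\begin{align}
\cS_n=\sum_{l\in\mathbb Z}\cV_l^n,\qquad\nm{\cS_n-\cV_0^n}\le2e^{-n}\sum_{l\ge1}l^{-2}\le4e^{-n}. \label{eq:poisson}
\end{align}
The same formula for the trivial semigroup shows that the weights of $\cS_n$ sum to one.

By Eq~\eqref{eq:Vl} with $l=0$, every $f\in\dom(\cA)$ satisfies
\begin{align}
\cQ_nf=\beta\cS_nf-\cS_{n-1}\cV_0\cA f. \label{eq:Qrep}
\end{align}
Hence $\cQ_nf-\cS_n\cL f=(\cS_n-\cS_{n-1}\cV_0)\cA f$. By Eq~\eqref{eq:poisson} and $\nm{\cV_0}\le e^{1/6}$, the operator in parentheses has norm at most $4e^{-n}(1+e^{7/6})\le17e^{-n}$. \qed

\subsection{Proof of Theorem~\ref{thm:projected}}\label{sec:pf-projected}

Stability follows by comparing $\cQ_n$ with $\cL$. The next lemma does not use invariance of $\xi$.

\begin{lemma}\label{lem:perturb}
Assume \textup{(Sec$(\kappa)$)}, $n\ge3$ and $\beta h\le1$. For $g\in\dom(\cA^*)$ and $f\in\dom(\cA)$,
\[
|\ip g{(\cQ_n-\cL)f}|\le16\kappa\sqrt h\,\nm{\cA^*g}\,\nm f_\HH,\qquad\nm{(\cS_n^*-\Id)g}\le2h\nm{\cA^*g}.
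\]
\end{lemma}
\noindent We prove it in Section~\ref{sec:pf-perturb}. For $g\in\K$, (BW$(\lambda)$) gives $\nm{\cA^*g}\le\sqrt\lambda\nm g_\HH$. Our condition on $h=n\tau$ therefore implies
\begin{align}
\ip g{\cQ_ng}\ge\tfrac12\nm g_\HH^2,\qquad|\ip g{\cQ_nf}|\le(\kappa+\tfrac12)\nm g_\HH\nm f_\HH \label{eq:coercive}
\end{align}
for $g\in\K$ and $f\in\dom(\cA)$. The first inequality gives existence and uniqueness of $\bar f$. Fix $f\in\K$ and put $g:=\bar f-f$. By Eq~\eqref{eq:galerkin}, Theorem~\ref{thm:spline} and $\nm g\le\nm g_\HH/\sqrt\beta$,
\begin{align*}
\tfrac12\nm g_\HH^2&\le\ip g{\cS_nr-\cQ_n\fs}+\ip g{\cQ_n(\fs-f)}\\
&\le\Big(\frac{17e^{-n}}{\sqrt\beta}\nm r+(\kappa+\tfrac12)\nm{\fs-f}_\HH\Big)\nm g_\HH .
\end{align*}
The triangle inequality gives the stated bound. The estimate for the largest $n$ follows from $M\le5\kappa$. \qed

\subsubsection{Proof of Lemma~\ref{lem:perturb}}\label{sec:pf-perturb}

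For $0\le t\le h$, let $w_t:=(\cP_t^*-\Id)g$. Since $\nm{\cP_t}\le2$, we have $\nm{w_t}\le2h\nm{\cA^*g}$ and $\nm{\cA^*w_t}\le3\nm{\cA^*g}$. Therefore
\[
\nm{w_t}_\HH^2=\beta\nm{w_t}^2-\ip{\cA^*w_t}{w_t}\le10h\nm{\cA^*g}^2.
\]
By Eq~\eqref{eq:Qrep},
\[
(\cQ_n-\cL)f=\beta(\cS_n-\Id)f-(\cS_{n-1}\cV_0-\Id)\cA f.
\]
Both $\cS_n$ and $\cS_{n-1}\cV_0$ are averages of $\cP_t$ under probability measures on $[0,h]$. Moreover, (Sec$(\kappa)$) gives
\[
\beta|\ip{w_t}f|\le2\nm{w_t}_\HH\nm f_\HH,\qquad|\ip{w_t}{\cA f}|\le(\kappa+2)\nm{w_t}_\HH\nm f_\HH.
\]
Averaging over $t$ and using $(\kappa+4)\sqrt{10}\le16\kappa$ proves the first claim. Averaging the bound on $\nm{w_t}$ proves the second. \qed

\subsection{Proof of Corollary~\ref{cor:sample}}\label{sec:pf-sample}

We record two facts that will also be used for Theorem~\ref{thm:minimax}.

\begin{lemma}\label{lem:ls}
Let $H$ be a matrix with $|H\theta|\ge\alpha|\theta|$ for all $\theta$, and let $H\bar\theta=y$ with $|\bar\theta|\le3/\beta$. Then the estimator~\eqref{eq:estimator} satisfies $\alpha|\hat\theta-\bar\theta|\le2\Delta$, where $\Delta:=\frac3\beta|\hat H-H|_F+|\hat y-y|$.
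\end{lemma}
\begin{proof}
We have $\alpha|\hat\theta-\bar\theta|\le|H\hat\theta-y|\le|\hat H\hat\theta-\hat y|+\Delta\le|\hat H\bar\theta-\hat y|+\Delta\le2\Delta$.
\end{proof}

\begin{lemma}\label{lem:variance}
Assume \textup{(Mix$(\trel)$)}, $J\ge1$ and $T\ge2J\eta$. For $0\le j\le J$ and $g,u\in\mathbb L^4(\xi)$,
\begin{align*}
\var\Big(\frac1N\sum_{k<N}g(X_{k\eta})u(X_{(k+j)\eta})\Big)&\le\frac{6(J\eta+\trel)}T\nm g_4^2\nm u_4^2,\\
\var\Big(\frac1N\sum_{k<N}g(X_{k\eta})\zeta_{k+j}\Big)&\le\frac{2\eta}T\nm g^2.
\end{align*}
\end{lemma}
\begin{proof}
Note that $N\eta\ge T/2$. Each summand in the first average has variance at most $\nm g_4^2\nm u_4^2$. By the Markov property and (Mix), two summands whose indices differ by $i\ge j$ have correlation at most $e^{-(i-j)\eta/\trel}$ in absolute value. The correlations therefore sum to at most $1+2j+2\trel/\eta$, which gives the first bound. The summands in the second average are uncorrelated.
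\end{proof}

Take $H:=\E\hat H$ and $y:=\E\hat y$, so that $\bar f=\bar\theta^\top\psi$ with $H\bar\theta=y$. By Eq~\eqref{eq:coercive} and (Mom), we may take $\alpha=\beta/4$. Testing Eq~\eqref{eq:galerkin} with $\bar f$ gives $\nm{\bar f}\le2/\beta$, so $|\bar\theta|\le3/\beta$.

We claim that every entry of $\hat H$ and $\hat y$ has variance at most $C/T$. Since $J\eta=h\le1/\beta$ and the spline weights are convex, Lemma~\ref{lem:variance} handles $\hat y$ and the part of $\hat H$ that comes from $\beta\cS_n$. Up to sign, the rest of each entry is a convex combination over $j<J$ of the averages
\[
\frac1{N\eta}\sum_{k<N}g(X_{k\eta})\big\{f(X_{(k+j+1)\eta})-f(X_{(k+j)\eta})\big\},
\]
where $f,g$ are features. Write the increment as $\eta u(X_{(k+j)\eta})+D_{k+j}$, where $u:=(\cP_\eta f-f)/\eta$ and $(D_k)$ is a martingale difference sequence. As $\nm u_4\le\nm{\cA f}_4$, Lemma~\ref{lem:variance} applies to the first part. The conditional variance of $D_k$ is at most $V(X_{k\eta})$, where
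\[
V:=(\cP_\eta-\Id)(f^2)-2f(\cP_\eta-\Id)f,\qquad\nm V\le\eta\big(\nm{\cA(f^2)}+2\nm f_4\nm{\cA f}_4\big)\le C\eta.
\]
The terms $g(X_{k\eta})D_{k+j}$ are orthogonal, so the second part has variance at most $N\nm g_4^2\nm V/(N\eta)^2\le C/T$. This proves the claim.

Lemma~\ref{lem:ls} now gives $\E|\hat\theta-\bar\theta|^2\le Cm^2/T$. Since $\nm{\theta^\top\psi}_\HH^2\le2(\beta+\lambda)|\theta|^2$, the corollary follows from Theorem~\ref{thm:projected}. \qed

\subsection{Proof of Theorem~\ref{thm:control}}\label{sec:pf-control}

We have $\nm{\tilde b_a\cdot\nabla f}\le\sqrt2L\nm f_1$. By Eqs~\eqref{eq:form} and~\eqref{eq:large-beta},
\[
|\cB_a(g,f)-\ip gf_1|\le\tfrac14\nm g_1\nm f_1.
\]
Thus each action satisfies (Sec$(2)$), with an energy norm equivalent to $\nm\cdot_1$ up to universal constants.

Put $s:=4|\Act|/\beta$. Let $x=(v,u)$, where $v\in\mathbb D$ and $u\in\mathbb L^2(\xi)^\Act$ is centered over actions. For $z=(g,(g_a))\in\mathbb U$, set $G_a:=g+sg_a$ and
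\[
F(x)[z]:=\avg_a\big\langle G_a,\ \cQ_n^av+\cS_n^a(u_a-\max_{a'}u_{a'}-r_a)\big\rangle .
\]
As $z$ varies, $(G_a)$ ranges over all of $\K^\Act$. Hence Eq~\eqref{eq:hjb} states that $F(\bar x)=0$ for $\bar x:=(\bar v,\bar u)$. Define $F_0$ in the same way, with $(\cL_a,\Id)$ in place of $(\cQ_n^a,\cS_n^a)$.

\paragraph{The continuous-time operator:} Write $x-x'=(\Delta v,\Delta u)$ and $\Delta_{\max}:=\max_au_a-\max_au_a'$. Since $(g_a)$ and $\Delta u$ are centered,
\[
(F_0(x)-F_0(x'))[z]=\avg_a\cB_a(g,\Delta v)+s\avg_a\ip{g_a}{\Delta u_a}-\ip g{\Delta_{\max}}-s\avg_a\ip{g_a}{\tilde b_a\cdot\nabla\Delta v}.
\]
Write $[u]^2:=s\avg_a\nm{u_a}^2$, so that $\tn{(v,u)}^2=\nm v_1^2+[u]^2$. The bound $|\Delta_{\max}|^2\le\sum_a|\Delta u_a|^2$ gives $\nm{\Delta_{\max}}\le\frac12\sqrt\beta\,[\Delta u]$. The third term is thus at most $\frac12\nm g_1[\Delta u]$ in absolute value. Since $\sqrt{2s}\,L\le\frac12$, the fourth is at most $\frac12[(g_a)]\nm{\Delta v}_1$. It follows that
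\begin{align}
|(F_0(x)-F_0(x'))[z]|\le2\tn{x-x'}\,\tn z,\qquad(F_0(x)-F_0(x'))[x-x']\ge\tfrac14\tn{x-x'}^2, \label{eq:monotone}
\end{align}
where the second inequality is for $x,x'\in\mathbb U$.

\paragraph{The discrete-time operator:} By Eq~\eqref{eq:bw-control} and $s\lambda\ge1$, we have $\avg_a\nm{\cA_a^*G_a}^2\le s\lambda^2\tn z^2$. We also have $\nm{\Delta u_a-\Delta_{\max}}\le\sqrt\beta\,[\Delta u]$. Lemma~\ref{lem:perturb} and $\beta h\le1$ then give
\[
|(F(x)-F(x'))[z]-(F_0(x)-F_0(x'))[z]|\le C\sqrt{hs\lambda^2}\;\tn{x-x'}\,\tn z.
\]
For small $c$, the prefactor is at most $\frac18$. Hence $F$ satisfies Eq~\eqref{eq:monotone} with constants $3$ and $\frac18$. Identify $\mathbb U$ with its dual. The map $x\mapsto x-F(x)/72$ is then a contraction on $\mathbb U$, so $F$ has a unique zero $\bar x$.

Let $x^\star:=(v^\star,u^\star)$. The Hamilton--Jacobi--Bellman equation gives $u_a^\star-\max_{a'}u_{a'}^\star-r_a=-\cL_av^\star$. Since $\avg_a\nm{G_a}^2\le s\tn z^2$, Theorem~\ref{thm:spline} yields $|F(x^\star)[z]|\le\epsilon\tn z$, where $\epsilon:=17e^{-n}\sqrt s\max_a\nm{\cA_av^\star}$. For any $x\in\mathbb U$,
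\[
\tfrac18\tn{\bar x-x}^2\le-F(x)[\bar x-x]\le\big(\epsilon+3\tn{x^\star-x}\big)\tn{\bar x-x}.
\]
The triangle inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}: upper bound}\label{sec:pf-upper}

In this subsection and the next, constants may depend on $(\beta,\lambda,\eta_0,m,\sigma,\trel)$. The following lemma supplies the weights.

\begin{lemma}\label{lem:weights}
Let $s\ge4$ and $J:=\lceil s^2\rceil$. There are real weights $(p_j,q_j)_{j=0}^J$ and a positive, decreasing, convex function $\phi$ on $[0,\infty)$, depending only on $(\beta,\eta,s)$, such that
\begin{gather}
\sum_j(|p_j|+|q_j|)\le\frac{Cs}\eta,\qquad\phi(\lambda)\ge ce^{-s\gamma_+(\eta\lambda)}, \label{eq:w1}\\
\sup_{\ell\ge0}\Big\{\Big|\sum_jp_je^{-j\eta\ell}-\phi(\ell)\Big|+\Big|\sum_jq_je^{-j\eta\ell}-(\beta+\ell)\phi(\ell)\Big|\Big\}\le\frac{Cse^{-s}}\eta. \label{eq:w2}
\end{gather}
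\end{lemma}
\noindent We prove it in Section~\ref{sec:pf-weights}, and apply it with $s:=\frac12\log T$. For $T\ge T_0$, we have $s\ge4$ and $T\ge2J\eta$. Since $-\cA$ is self-adjoint and non-negative, we can define
\[
H:=\big[\ip{\psi_i}{\phi(-\cA)\cL\psi_k}\big]_{i,k},\qquad y:=\big[\ip{\psi_i}{\phi(-\cA)r}\big]_i .
\]
Write $\fs=\bar\theta^\top\psi$. Then $H\bar\theta=y$ holds exactly, and $|\bar\theta|\le\sqrt2/\beta$.

For $f\in\K$ with $\nm f=1$, the spectral measure of $-\cA$ at $f$ is a probability measure with mean at most $\lambda$. Jensen's inequality gives $\ip f{\phi(-\cA)\cL f}\ge\beta\phi(\lambda)$. Lemma~\ref{lem:ls} therefore applies with
\[
\alpha=\tfrac12\beta\phi(\lambda)\ge cT^{-\gamma_+(\eta\lambda)/2}.
\]
By Eq~\eqref{eq:w2} and the spectral theorem, the entries of $\E\hat H-H$ and $\E\hat y-y$ are at most $Cs/(\eta\sqrt T)$ in absolute value. By Eq~\eqref{eq:w1} and Lemma~\ref{lem:variance}, the entries of $\hat H$ and $\hat y$ have standard deviation at most $Cs^2/(\eta\sqrt T)$. We conclude that
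\[
\E\nm{\hat f-\fs}^2\le\frac{Cs^4}{\eta^2T\alpha^2}\le\frac{C\log^4T}{\eta^2}\,T^{-1+\gamma_+(\eta\lambda)},
\]
as claimed. \qed

\subsubsection{Proof of Lemma~\ref{lem:weights}}\label{sec:pf-weights}

Let $\varpi:=2\pi(1-1/s)$, and let $\Omega$ be the half-strip $\{\re z>0,\ |\im z|<\varpi\}$. On $\Omega$, define
\[
\Gamma(z):=1-\frac4\pi\arctan e^{-\pi z/(2\varpi)},\qquad G(z):=e^{-z-s\Gamma(z)}.
\]
The map $z\mapsto e^{-\pi z/(2\varpi)}$ sends $\Omega$ onto the right half of the unit disc. There, the real part of $\arctan$ lies in $(0,\pi/4)$. It equals $\pi/4$ on the arc and $0$ on the diameter. Thus $G$ is analytic with $|G(z)|\le e^{-\re z}$, and it is continuous up to the boundary away from the two corners. On the horizontal sides, $|G(z)|=e^{-s-\re z}$. For real $x>0$, we have $\Gamma(x)=\gamma_+(2\pi x/\varpi)$.

For $i\in\{0,1\}$ and $j\ge0$, set
\[
k_{i,j}:=\frac1{2\pi\ii}\int_{-\ii\varpi}^{\ii\varpi}z^iG(z)e^{jz}\,dz .
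\]
These numbers are real by symmetry, and are bounded by a universal constant. For $x>0$, summing a geometric series gives
\[
\sum_{j\ge0}k_{i,j}e^{-jx}=\frac1{2\pi\ii}\int_{-\ii\varpi}^{\ii\varpi}\frac{z^iG(z)}{1-e^{z-x}}\,dz .
\]
Move the contour to the horizontal sides of $\Omega$. Since $\varpi<2\pi$, the only pole crossed is $z=x$, and it contributes $x^iG(x)$. On the horizontal sides, $e^{z-x}$ has argument $\pm2\pi/s$, so $|1-e^{z-x}|\ge\sin(2\pi/s)\ge4/s$. Therefore
\begin{align}
\sup_{x>0}\Big|\sum_{j\ge0}k_{i,j}e^{-jx}-x^iG(x)\Big|\le Cse^{-s}. \label{eq:contour}
\end{align}

Now define
\[
p_j:=k_{0,j}e^{-j/s},\qquad q_j:=\beta p_j+\frac1\eta\Big(k_{1,j}-\frac{k_{0,j}}s\Big)e^{-j/s},\qquad\phi(\ell):=G(\eta\ell+1/s).
\]
The first bound in Eq~\eqref{eq:w1} is immediate, and the terms with $j>J$ have total mass at most $Cse^{-s}/\eta$. Hence Eq~\eqref{eq:contour} at $x=\eta\ell+1/s$ gives Eq~\eqref{eq:w2}.

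Finally, $\gamma_+'(x)=1/(2\pi\cosh(x/4))$, so $\gamma_+$ is increasing, concave and Lipschitz. It follows that $\log\phi$ is decreasing and convex, and that $\Gamma(\eta\lambda+1/s)\le\gamma_+(\eta\lambda)+C/s$. This proves the remaining claims. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}: lower bound}\label{sec:pf-lower}

We construct instances in which $\fs$ is proportional to $\psi_1\pm\vartheta\psi_2$, while $\psi_2$ is almost independent of $(\psi_1,r)$ at the sampling times. The data then cannot reveal the sign. It suffices to treat $m=2$, since independent Ornstein--Uhlenbeck coordinates of rate $\lambda$ can be appended as further features.

Throughout, $T_0$ is large, and we set
\[
\delta:=\frac1{\log T},\qquad\lambda_0:=(1-\delta)\lambda,\qquad a:=\frac{\lambda^2\delta}4,\qquad\gamma:=\gamma_-\big((1-\delta)\eta\lambda_0\big).
\]
In particular, $\delta\le\frac12$ and $a\le1$. The main step is the construction of a pair of spectral measures.

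\begin{lemma}\label{lem:measures}
Let $\epsilon_T\in(0,1]$ and $\vartheta:=c\eta^2\delta^2\epsilon_T^{1-\gamma}$, with $c$ small enough. There are finitely supported measures $\mu\ge0$ and $\nu$ on $[\lambda_0,\infty)$, with $|\nu|\le\mu$ and $\int(1+\ell)^2d\mu\le a$, such that the sequences
\[
u_j:=\int e^{-j\eta\ell}\,d(\nu-\vartheta\mu)(\ell)-\vartheta e^{-j\eta\lambda_0},\qquad v_j:=\int(\beta+\ell)e^{-j\eta\ell}\,d\nu(\ell)
\]
satisfy $\sum_{j\ge0}(|u_j|+|v_j|)\le\epsilon_T$.
\end{lemma}
\noindent We prove it in Section~\ref{sec:pf-measures}, and apply it with $\epsilon_T:=c_1\eta^{3/2}T^{-1/2}$ for a small constant $c_1$.

\paragraph{Step 1: the instances.} Let $\ell_1,\dots,\ell_k$ be the atoms of $\mu$, with masses $\mu_i>0$ and $\nu_i$. By an OU process of rate $\ell$, we mean the stationary solution of $dZ=-\ell Z\,dt+\sqrt{2\ell}\,dB$. Take independent OU processes $Y_1,Y_2$ of rate $\lambda_0$ and $Z_i$ of rate $\ell_i$, and put
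\[
\varphi:=Y_1+\sum_i\frac{\nu_i}{\sqrt{\mu_i}}Z_i,\qquad\chi:=Y_2+\sum_i\sqrt{\mu_i}\,Z_i .
\]
For each sign, define
\[
\psi_1:=\varphi-\vartheta\chi,\qquad\psi_2:=\pm\chi,\qquad r:=c_2\cL\varphi,\qquad\text{so that}\quad\fs=c_2(\psi_1\pm\vartheta\psi_2).
\]
The constant $c_2\in(0,1]$ depends only on $(\beta,\lambda)$ and is chosen so that $\nm r_4\le1$. The reward noise is standard Gaussian.

Let $D$ be large. Let $W\in\R^D$ consist of the processes $Z_i/\sqrt{2\ell_i}$ and of $D-k$ further independent copies of $Y_1/\sqrt{2\lambda_0}$. For an orthogonal matrix $O$, the state is
\[
X:=\Big(\frac{\psi_1}{\sqrt{2\lambda_0}},\ \frac{\psi_2}{\sqrt{2\lambda_0}},\ OW\Big)\in\R^{2+D}.
\]
As functions of the state, the features are the same for every sign and every $O$.

We check that these instances lie in $\mathfrak M$. The state is a linear image of independent reversible coordinates with unit diffusion coefficients. The linear map is an orthogonal matrix times a perturbation of the identity of norm at most $C(\sqrt a+\vartheta)$. For large $T_0$, the state is therefore a reversible Ornstein--Uhlenbeck process with $\frac12I\preceq\Lambda\preceq2I$. Its spectral gap is $\lambda_0\ge\lambda/2$, which gives (Mix).

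For $f=\alpha_1\varphi+\alpha_2\chi$, the spectral measure of $-\cA$ is a mass $|\alpha|^2$ at $\lambda_0$, plus a measure bounded by $2|\alpha|^2\mu$. Hence
\[
\nm{\cA f}^2\le(\lambda_0^2+2a)|\alpha|^2\le\lambda\lambda_0|\alpha|^2\le\lambda\ip f{-\cA f},
\]
which is (BW$(\lambda)$). The Gram matrix of the features is within $C(a+\vartheta)$ of the identity. Finally, $f$ and $\cA f$ are centered Gaussian variables, and $\cA(f^2)=2f\cA f+2\ip f{-\cA f}$. Thus
\begin{align}
\nm f_4+\nm{\cA f}_4+\nm{\cA(f^2)}^{1/2}\le\Big(3^{1/4}(1+\lambda)+\sqrt{(2\sqrt3+2)\lambda}\Big)\nm f\le3(1+\lambda)\nm f, \label{eq:gauss-mom}
\end{align}
which gives (Mom).

\paragraph{Step 2: features and rewards.} Augment the data by an independent state $X'\sim\xi$ and a noisy reward at $X'$. There are then $N':=\lfloor T/\eta\rfloor+2$ observation points. Let $\mathbf V$ be the vector of values of $(\psi_1,\psi_2,R)$ at these points. It is centered Gaussian, with a covariance $\Sigma_\pm$ that does not depend on $D$ or $O$.

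At lag $j\in\mathbb Z$, the covariance of $\chi$ with $\psi_1$ is $u_{|j|}$, and its covariance with $r$ is $c_2v_{|j|}$. These are the only entries affected by the sign, so
\[
|\Sigma_+-\Sigma_-|_F^2\le16N'\epsilon_T^2.
\]
Next, $\mathbf V$ is the sum of a function of the $Z_i$ and an independent part, which at each point equals
\[
\big(Y_1-\vartheta Y_2,\ \pm Y_2,\ c_2(\beta+\lambda_0)Y_1+\zeta\big).
\]
This linear map of $(Y_1,Y_2,\zeta)$ has a bounded inverse. The sampled covariance matrix of each $Y_i$ is at least $\tanh(\eta\lambda_0/2)I$. Hence $\Sigma_\pm\succeq c\eta I$. The symmetrized Kullback--Leibler divergence between the two laws of $\mathbf V$ is therefore
\[
\tfrac12\mathrm{Tr}\big((\Sigma_+-\Sigma_-)\Sigma_-^{-1}(\Sigma_+-\Sigma_-)\Sigma_+^{-1}\big)\le\frac{CT\epsilon_T^2}{\eta^3}=Cc_1^2.
\]
For small $c_1$, Pinsker's inequality bounds their total variation distance by $0.1$.

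\paragraph{Step 3: the remaining coordinates.} Draw $O$ from the Haar measure, and let $\mathbb P_\pm$ be the resulting laws of the augmented data. Let $\mathbf W$ be the $N'\times D$ matrix of values of $W$. Given $(\mathbf V,\mathbf W)$, the law of $\mathbf WO^\top$ depends only on $\mathbf W\mathbf W^\top$. The data are thus generated from $(\mathbf V,\mathbf W\mathbf W^\top)$ by a Markov kernel that does not depend on the sign.

Write $\mathbf W\mathbf W^\top=\mathbf G+\mathbf G_D$, where $\mathbf G$ comes from the first $k$ columns. The matrix $\mathbf G_D$ is independent of $(\mathbf V,\mathbf G)$. It has a Wishart law with $D-k$ degrees of freedom and a fixed non-singular scale matrix. For fixed $N'$, the law of $(\mathbf G_D-\E\mathbf G_D)/\sqrt D$ converges in total variation to a non-degenerate Gaussian law on symmetric matrices. This is an instance of Prokhorov's theorem~\cite{Pro52}, by which the central limit theorem holds in total variation once a partial sum has a density; see also~\cite{BDER16}.

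A fixed shift of $\mathbf G_D$ therefore changes its law by $o(1)$ in total variation as $D\to\infty$. Conditioning on $(\mathbf V,\mathbf G)$ and using dominated convergence, we find that the laws of $(\mathbf V,\mathbf G+\mathbf G_D)$ and $(\mathbf V,\mathbf G_D)$ are at distance $o(1)$. By Step 2, we can fix $D$ so that $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le0.2$.

\paragraph{Step 4: conclusion.} The risk of any estimator equals $\E(\hat f(X')-\fs(X'))^2$, and $\hat f(X')$ is a function of the augmented data. For every realization of these data, the squared errors with respect to the two targets $c_2(\psi_1(X')\pm\vartheta\psi_2(X'))$ sum to at least $2c_2^2\vartheta^2\psi_2(X')^2$. The Gaussian variable $\psi_2(X')$ has variance at least $1$, so $|\psi_2(X')|\ge\frac12$ with probability at least $0.6$. Integrating against the measure $\min(\mathbb P_+,\mathbb P_-)$ gives
\[
2\,\mathfrak R(T,\eta)\ge\tfrac12c_2^2\vartheta^2(0.6-0.2)\ge c\,\eta^7\delta^4\,T^{-1+\gamma}.
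\]
Since $\gamma_-$ is Lipschitz, $\gamma\ge\gamma_-(\eta\lambda)-C/\log T$. This proves the lower bound. \qed

\subsubsection{Proof of Lemma~\ref{lem:measures}}\label{sec:pf-measures}

The lemma is dual to the following statement. In words, a multistep Bellman equation with bounded weights can be accurate only if it strongly attenuates the signal.

\begin{lemma}\label{lem:continuation}
Let $(p_j)_{j\ge0}$ and $(q_j)_{j\ge0}$ be real sequences bounded by $1$ in absolute value. For $\re z>0$, put
\[
p(z):=\sum_jp_je^{-jz},\qquad q(z):=\sum_jq_je^{-jz},\qquad\Phi(z):=q(z)-(\beta+z/\eta)p(z).
\]
If $|\Phi(\eta\ell)|\le\epsilon(1+\ell)^2$ for all $\ell\ge\lambda_0$, then $\sup_{\ell\ge\lambda_0}|q(\eta\ell)|\le C\eta^{-2}\delta^{-1}\epsilon^\gamma$.
\end{lemma}
\noindent Its proof is in Section~\ref{sec:pf-continuation}.

As $(\mu,\nu)$ ranges over the admissible pairs, the sequences $(u,v)$ form a convex subset of $\ell^1\times\ell^1$. Suppose that this set misses the closed ball of radius $\epsilon_T$. By the Hahn--Banach theorem, there are real sequences $(p_j),(q_j)$ bounded by $1$ such that $\sum_j(q_ju_j-p_jv_j)\ge\epsilon_T$ on the whole set. In the notation of Lemma~\ref{lem:continuation}, this reads
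\[
\int\Phi(\eta\ell)\,d\nu(\ell)-\vartheta\int q(\eta\ell)\,d\mu(\ell)-\vartheta q(\eta\lambda_0)\ge\epsilon_T.
\]
Let $\epsilon:=\sup_{\ell\ge\lambda_0}|\Phi(\eta\ell)|/(1+\ell)^2$, which is finite. Take for $\mu$ a mass $a/(1+\ell)^2$ at a point $\ell$, take $\nu=-\mathrm{sign}(\Phi(\eta\ell))\mu$, and optimize over $\ell$. Together with Lemma~\ref{lem:continuation}, this gives
\[
a\epsilon+\epsilon_T\le2\vartheta\sup_{\ell\ge\lambda_0}|q(\eta\ell)|\le C\vartheta\eta^{-2}\delta^{-1}\epsilon^\gamma .
\]
In particular, $\epsilon>0$. The left-hand side is at least $a\epsilon^\gamma\epsilon_T^{1-\gamma}$, so $\vartheta\ge a\eta^2\delta\epsilon_T^{1-\gamma}/C$. This contradicts the definition of $\vartheta$ when $c$ is small. \qed

\subsubsection{Proof of Lemma~\ref{lem:continuation}}\label{sec:pf-continuation}

Put $x_0:=\eta\lambda_0$ and $x_1:=\delta x_0$. On the half-plane $\re z\ge x_1$, we have $|p|,|q|\le C/(\eta\delta)$. This settles the case $\epsilon\ge1$, and the case $\epsilon=0$ follows by taking a limit. So let $0<\epsilon<1$.

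The functions $p,q$ have period $2\pi\ii$, while $\Phi$ does not. We exploit this by gluing two translates of $\Phi$. The functions
\[
U_\pm(z):=\log|\Phi(z\mp2\pi\ii)|\pm\im z-2\log|1+z|
\]
are subharmonic, or identically $-\infty$, on $\re z>0$. For $x>0$, the numbers $\bar p:=p(x+\pi\ii)$ and $\bar q:=q(x+\pi\ii)$ are real. When $y$ is an odd multiple of $\pi$, we therefore have
\[
|\Phi(x+\ii y)|^2=\big(\bar q-(\beta+x/\eta)\bar p\big)^2+(y\bar p/\eta)^2 .
\]
In particular, $|\Phi(x+3\pi\ii)|\le3|\Phi(x-\pi\ii)|$. Since $\log3<2\pi$, it follows that $U_-\le U_+$ on the line $\im z=\pi$. Symmetrically, $U_+\le U_-$ on the line $\im z=-\pi$. Define
\[
U(z):=\begin{cases}U_+(z),&\im z\ge\pi,\\ \max\{U_+(z),U_-(z)\},&|\im z|<\pi,\\ U_-(z),&\im z\le-\pi.\end{cases}
\]
This function is upper semicontinuous. It equals $U_\pm$ on the line $\im z=\pm\pi$ and dominates $U_\pm$ nearby, so it satisfies the sub-mean inequality there as well. Hence $U$ is subharmonic.

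Consider the half-strip $\Omega:=\{\re z>x_1,\ |\im z|<2\pi\}$ and the boundary set $E:=\{\re z\ge x_0,\ |\im z|=2\pi\}$. With $K:=C\eta^{-2}\delta^{-1}$, the bounds on $p,q$ give $U\le\log K$ on $\Omega$. On $E$, the function $U$ evaluates $\Phi$ at real points $x\ge x_0$, so the hypothesis gives $U\le\log K+\log\epsilon$. The two-constants theorem~\cite[Theorem 4.3.7]{Ran95} states that these two bounds imply
\[
U(z)\le\log K+\omega(z)\log\epsilon\qquad\text{on }\Omega,
\]
where $\omega(z)$ is the harmonic measure of $E$ seen from $z$.

To compute $\omega$, note that $z\mapsto\sinh((z-x_1)/4)$ maps $\Omega$ conformally onto the right half-plane. With $t:=(x_0-x_1)/4$, it sends $E$ to the set $\{\ii w:|w|\ge\cosh t\}$. At a point $w_1+\ii w_2$ of modulus less than $\cosh t$, the harmonic measure of this set is
\[
\frac1\pi\arctan\frac{2w_1\cosh t}{\cosh^2t-w_1^2-w_2^2}.
\]
The image of $x_0+\ii y$ has $w_1=\sinh t\cos(y/4)$ and $w_2=\cosh t\sin(y/4)$. Substituting gives
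\[
\omega(x_0+\ii y)=\frac1\pi\arctan\frac{\sinh2t}{\cos(y/4)}\ge\gamma_-(x_0-x_1)=\gamma .
\]

For $z=x_0+\ii y$ with $|y|<\pi$, the function $U$ dominates both $U_+$ and $U_-$. Hence $|\Phi(z\pm2\pi\ii)|\le CK\epsilon^\gamma$. By periodicity,
\[
\Phi(z\pm2\pi\ii)=\Phi(z)\mp\frac{2\pi\ii}\eta\,p(z).
\]
Adding and subtracting shows that $|\Phi(z)|$ and $|p(z)|/\eta$ are at most $CK\epsilon^\gamma$. Since $|z|\le\eta_0\lambda+\pi$, we obtain $|q(z)|\le CK\epsilon^\gamma$. Finally, $q$ is an analytic function of $e^{-z}$ in the unit disc. The maximum principle extends this bound to all of $\re z\ge x_0$. \qed

\subsection{Proof of Proposition~\ref{prop:alias}}\label{sec:pf-alias}

Let $\lambda_0:=\lambda/2$, $\omega:=2\pi/\eta$ and $\epsilon:=\lambda_0/\omega\le1$. In terms of the standard basis of $\R^4$, define the orthonormal vectors $w:=\epsilon e_1+\sqrt{1-\epsilon^2}\,e_3$ and $w_\pm:=\pm\epsilon e_2+\sqrt{1-\epsilon^2}\,e_4$. Put $A_\pm:=w_\pm w^\top-ww_\pm^\top$, and consider
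\[
dX_t=(-\lambda_0I+\omega A_\pm)X_t\,dt+\sqrt{2\lambda_0}\,dB_t,\qquad\psi(x):=(x_1,x_2).
\]
Both processes have stationary law $\mathcal N(0,I_4)$, and the Gaussian Poincar\'e inequality gives (Mix$(2/\lambda)$). Since $A_\pm$ generates a plane rotation, $e^{\eta\omega A_\pm}=I$. The sampled processes therefore have the same law.

Let $f(x)=\alpha\cdot x$ with $\alpha\in\mathrm{span}(e_1,e_2)$. Then $\cA f(x)=-(\lambda_0\alpha+\omega A_\pm\alpha)\cdot x$, and $\cA^*$ is obtained by changing the sign of $\omega$. The vector $A_\pm\alpha$ is orthogonal to $\alpha$ and has length $\epsilon|\alpha|$. Hence
\[
\nm{\cA f}^2=\nm{\cA^*f}^2=2\lambda_0^2|\alpha|^2=\lambda\ip f{-\cA f}.
\]
This is (BW$(\lambda)$), and Eq~\eqref{eq:gauss-mom} applies as before.

Set $\vartheta:=\omega\epsilon^2/(\beta+\lambda_0)\le1$ and $\fs_\pm(x):=c_2(x_1\mp\vartheta x_2)$. The reward $\cL\fs_\pm$ has coefficient vector
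\[
c_2\big\{(\beta+\lambda_0)(e_1\mp\vartheta e_2)+\omega\epsilon(w_\pm+\vartheta w)\big\}.
\]
Its second entry vanishes, and its other entries do not depend on the sign. The two rewards thus coincide, and $\nm r_4\le1$ for a suitable $c_2=c_2(\beta,\lambda)$. Finally, $\nm{\fs_+-\fs_-}=2c_2\vartheta=c_2\lambda_0^2\eta/(\pi(\beta+\lambda_0))$. \qed

\section{Discussion and future work}\label{sec:discussion}

The polynomial discretization error in continuous-time policy evaluation comes from expanding the semigroup at time zero. Under a sector condition, it can be made exponentially small without smoothness of the reward. For reversible processes and well-specified features, it can be removed entirely, and discrete sampling then costs a factor of about $T^{\eta\lambda/(2\pi)}$ in the risk. Several questions are left open.

\begin{itemize}
\item The exponents $\gamma_\pm$ differ at third order in $\eta\lambda$, and they tend to $1/2$ and $1$ as $\eta\lambda\to\infty$. We have not determined the exact exponent at a given stepsize, which may also depend on the spectral gap. The factor $\log\log T$ in Corollary~\ref{cor:frequency} is likewise unresolved.
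\item For non-reversible processes with bounded $\kappa$, we do not know whether the exponentially small term in Corollary~\ref{cor:sample} can be removed. The optimal joint dependence on $m$ and $\eta$ is also open.
\item Theorem~\ref{thm:control} requires finitely many actions, uncontrolled volatility and a large discount rate. These conditions serve to make the projected equation stable, whereas Theorem~\ref{thm:spline} only needs a sector condition for each action. It would be useful to combine spline equations with other stability arguments, and with non-linear function classes.
\end{itemize}

\end{document}
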